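\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Step-size threshold of proximal Adam for nonsmooth composite optimization and linear convergence without bounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bias-corrected proximal Adam for $\min_x f(x)+h(x)$, with $f$ $L$-smooth and possibly nonconvex and $h$ closed, proper, and convex. For all moment parameters $\beta_1,\beta_2\in(0,1)$ and every stabilizer $\varepsilon>0$, we prove stationarity bounds whenever the step size satisfies
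\[
\alpha<\alpha_*=\frac{2\varepsilon}{L}
\left[1+2\Bigl(\frac{\beta_1}{1-\beta_1}-\frac{\beta_2^{1/4}}{1-\beta_2^{1/4}}\Bigr)_+\right]^{-1}.
\]
For $\beta_2\ge\beta_1^4$ this is the whole range $\alpha<2\varepsilon/L$, with no loss from momentum. Under a proximal Polyak--{\L}ojasiewicz inequality, the same step sizes give linear convergence, whatever the PL constant and without a bounded-gradient hypothesis. The iteration complexity is linear in the condition number, where the earlier bound was quadratic. For $\beta_2\le\beta_1^4$ the threshold is exact: at every $\alpha>\alpha_*$ the method cycles on a strongly convex problem. For $\beta_2>\beta_1^4$ it is asymptotically exact both as $\beta_1\to0$ and as $\beta_1\to1$.
\end{abstract}

\noindent\textbf{Keywords:} Proximal Adam, Composite optimization, Step-size threshold, Polyak--{\L}ojasiewicz condition, Cycles

\noindent\textbf{MSC Classification:} 90C26, 65K10, 90C60

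\section{Introduction}\label{sec:intro}

Regularized and constrained estimation problems commonly take the form
\begin{equation}\label{eq:composite}
\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+h(x),
\end{equation}
where $\nabla f$ is $L$-Lipschitz and $h$ is a convex penalty or the indicator of a convex set. The proximal gradient method approaches stationarity for every step size below $2/L$~\cite{beck}. It converges linearly under a Polyak--{\L}ojasiewicz (PL) inequality, and the PL constant $\mu$ plays no role in the choice of step~\cite{karimi}.

Adam~\cite{kingma} averages the gradients with a parameter $\beta_1$ and rescales them by a diagonal metric. The metric averages squared gradients with a parameter $\beta_2$ and is bounded below by $\varepsilon I$. Reddi, Kale, and Kumar~\cite{reddi} showed that Adam can fail in online optimization. Deterministic failures were found by Bock and Wei{\ss}~\cite{bockcycles} and by Toint~\cite{toint}, and local convergence was proved in~\cite{bocklocal}. For $h=0$ and without bias correction, Barakat and Bianchi~\cite{bb20} obtained an $O(1/N)$ stationarity rate and Kurdyka--{\L}ojasiewicz rates for effective step sizes somewhat below $2/L$. Recent deterministic analyses of the smooth case include~\cite{ibragimov,vaswani}.

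Less is known when a proximal map follows the gradient average. Adaptive stochastic versions are studied in~\cite{yun}. The nonadaptive analysis of Gao, Rodomanov, and Stich~\cite{gao} takes a step of order $(1-\beta_1)/L$. The closest work is that of Zhu and Huang~\cite{zh}, who analyze the algorithm considered here under metric bounds $\underline mI\preceq D_t\preceq MI$. For bounded gradients these hold with $\underline m=\varepsilon$. Their Theorem~3 gives an $O(1/N)$ stationarity rate and their Theorem~6 gives a linear rate under PL. The hypotheses require, respectively,
\begin{equation}\label{eq:old}
\alpha\le\frac{\underline m}{L}\,\frac{1-\beta_1}{1+\beta_1}
\qquad\text{and}\qquad
\alpha<\frac{\underline m}{L}\,\frac{\mu}{L}\,\frac{(1-\beta_1)^2}{\beta_1^2}.
\end{equation}
We ask which of these restrictions belong to the algorithm itself. Put $\tau(u)=u/(1-u)$ and
\begin{equation}\label{eq:alphastar}
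\tau_1=\tau(\beta_1),\qquad \tau_2=\tau(\beta_2^{1/4}),\qquad
\alpha_*=\frac{2\varepsilon}{L\bigl(1+2(\tau_1-\tau_2)_+\bigr)}.
\end{equation}
The paper establishes four results.

\begin{enumerate}
\item Every $\alpha<\alpha_*$ gives a stationarity bound, of order $1/N$ when the gradients are bounded (Theorem~\ref{thm:stat}). At $(\beta_1,\beta_2)=(0.9,0.999)$ this range is $38$ times the first one in \eqref{eq:old} with $\underline m=\varepsilon$. For $\beta_1\le\beta_2$ and $\alpha\le2\varepsilon/(3L)$, our bound on the summed residuals is optimal up to an absolute factor (Proposition~\ref{prop:constant}).
\item Under the proximal PL inequality, every $\alpha<\alpha_*$ gives linear convergence of the values and of the iterates (Theorem~\ref{thm:pl}). The step does not depend on $\mu$, and boundedness of the metric is part of the conclusion.
\item If $\beta_2\le\beta_1^4$, then every $\alpha>\alpha_*$ produces a nonstationary cycle on some strongly convex problem (Theorem~\ref{thm:cycle}(i)). In particular, all steps below $2\varepsilon/L$ are safe if and only if $\beta_2\ge\beta_1^4$.
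\item For every $\beta_2$, cycles occur once $\alpha L/\varepsilon>2+4\min\{\tau_1,(1-\beta_1)^{1/3}\}$ (Theorem~\ref{thm:cycle}(ii)). Thus the constant $2$ is also optimal in the limit of large momentum.
\end{enumerate}

Several ingredients come from earlier work. Adding a kinetic term to the objective is standard for inertial methods~\cite{ochs,bb20}. The condition $\beta_2\ge\beta_1^4$ is the discrete counterpart of the sufficient condition $b\le4a$ in the continuous-time analysis of smooth Adam~\cite{bb21}. The momentum-error estimate is Lemma~3 of~\cite{zh}. Combining subgradient inequalities at neighboring iterates is in the spirit of~\cite{lessard}, and the finite-length argument follows~\cite{attouch}. Our counterexamples use smooth interpolation~\cite{thg1,thg2}, the circular orbits and cyclic symmetrization of Goujaud, Taylor, and Dieuleveut~\cite{goujaud}, and rare large gradients as in~\cite{reddi}.

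Two further ideas give the threshold. For the convergence results, monotonicity of $\partial h$ cancels as much of the momentum error as the decay of the metric permits. For the counterexamples, coordinates with a decaying metric supply the convexity of $h$ that a circular orbit lacks.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:descent} proves the descent lemma and the stationarity bound, and Section~\ref{sec:pl} treats PL objectives. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stationarity and PL geometry}

We write $\partial\Phi=\nabla f+\partial h$ and $\Phi^*=\inf\Phi$, and we measure stationarity by $\dist(0,\partial\Phi(x))$. We use the same PL condition as~\cite{zh}.

\begin{definition}[Proximal PL condition]\label{def:pl}
The proximal PL inequality with constant $\mu>0$ holds at $x$ if
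\[
\dist(0,\partial\Phi(x))^2\ge2\mu\bigl(\Phi(x)-\Phi^*\bigr).
\]
\end{definition}

A $\mu$-strongly convex $\Phi$ satisfies it at every point.

\subsection{Smooth interpolation}

Taylor, Hendrickx, and Glineur~\cite{thg1} proved the following. Given finitely many triples $(x_i,p_i,\psi_i)$, there is a convex $2\ell$-smooth $\psi$ with $\psi(x_i)=\psi_i$ and $\nabla\psi(x_i)=p_i$ if and only if
\[
\psi_i\ge\psi_j+\langle p_j,x_i-x_j\rangle+\frac1{4\ell}\|p_i-p_j\|^2\qquad\forall i,j.
\]
Take $p_i=y_i+\ell x_i$ and $\psi_i=\frac\ell2\|x_i\|^2$, and set $\varphi=\psi-\frac\ell2\|\cdot\|^2$, as in~\cite{thg2}. It follows that an $\ell$-smooth $\varphi$ with $\nabla\varphi(x_i)=y_i$ exists whenever
\begin{equation}\label{eq:interp}
\frac\ell4\|x_j-x_i\|^2-\frac1{4\ell}\|y_j-y_i\|^2+\frac12\langle y_i+y_j,x_j-x_i\rangle\ge0\qquad\forall i,j.
\end{equation}

\subsection{Algorithm and standing assumptions}

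For $D\succeq0$ let $\|u\|_D^2=\langle u,Du\rangle$. For $D\succ0$ let $\prox^D_{\alpha h}(z)$ be the minimizer of $h(y)+\frac1{2\alpha}\|y-z\|_D^2$. Fix $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$. Starting from $m_0=v_0=0$, with $g_t=\nabla f(x_t)$, proximal Adam computes
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,& s_t&=m_{t+1}/(1-\beta_1^{t+1}),\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t\odot g_t,& V_t&=\diag\sqrt{v_{t+1}/(1-\beta_2^{t+1})},\\
x_{t+1}&=\prox_{\alpha h}^{D_t}\bigl(x_t-\alpha D_t^{-1}s_t\bigr),\qquad& D_t&=\varepsilon I+V_t.
\end{aligned}
\end{equation}
With $d_t=x_{t+1}-x_t$, the new iterate is uniquely characterized by
\begin{equation}\label{eq:opt}
r_t:=-s_t-\frac1\alpha D_td_t\in\partial h(x_{t+1}).
\end{equation}

\begin{assumption}[Problem class]\label{ass:problem}
The function $f$ is $L$-smooth, $h$ is closed, proper, and convex, $\Phi^*>-\infty$, and $x_0\in\dom h$.
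\end{assumption}

\begin{assumption}[Step-size margin]\label{ass:step}
There are $\beta\in(0,\beta_1]$ and $\delta\in(0,1)$ with
\[
\beta^{4-\delta}\le\beta_2,\qquad
\frac{\alpha L}{\varepsilon}\Bigl(\frac12+\tau_1-\tau(\beta)\Bigr)\le1-\delta.
\]
\end{assumption}

Assumption~\ref{ass:step} holds for every $\alpha<\alpha_*$: take $\beta$ slightly below $\min\{\beta_1,\beta_2^{1/4}\}$ and then take $\delta$ small. The pair $(\beta,\delta)$ appears only in the analysis.

Let $b_t(u)=u+\dots+u^t$, with $b_0(u)=0$, and abbreviate $b_t=b_t(\beta)$. The effect of bias correction is measured by
\[
\gamma_0=1,\qquad \gamma_t=\max\Bigl\{1,\frac{b_t}{b_{t-1}+3\delta/2}\Bigr\}\quad(t\ge1),\qquad
\Gamma=\prod_{t\ge0}\gamma_t.
\]
For $t\ge1$ we have $\gamma_t>1$ exactly when $\beta^t>3\delta/2$. These indices form an interval $1\le t\le T$. If it is nonempty, the product is at most $b_T/(3\delta/2)$. Hence
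\[
1\le\Gamma\le\max\{1,2\tau_1/(3\delta)\}.
\]
A useful special case, which covers all $\beta_1\le\beta_2$, is
\begin{equation}\label{eq:standard}
\beta_1^{10/3}\le\beta_2,\quad \alpha\le\frac{2\varepsilon}{3L},
\qquad\text{where one can take}\quad\beta=\beta_1,\quad\delta=\frac23,\quad\Gamma=1.
\end{equation}

In Sections~\ref{sec:descent} and~\ref{sec:pl}, quantities with index $-1$ are zero, and
\[
\Xi_t=\Phi(x_t)-\Phi^*,\qquad \Delta=\Xi_0,\qquad E_t=s_t-g_t,\qquad M_N=\max_{0\le t<N}\|D_t\|,
\]
\[
Q_t=\frac1\alpha\|d_t\|_{D_t}^2,\qquad
\bar Q_t=(1-\beta_1)\sum_{k=0}^t\beta_1^{t-k}Q_k,\qquad
C(M)=\frac M\alpha+\frac{\alpha L^2}{\varepsilon(1-\beta_1)^2}.
\]
Since $V_t^2$ is a convex combination of the matrices $\diag(g_k\odot g_k)$ with $k\le t$,
\begin{equation}\label{eq:MN}
M_N\le\varepsilon+\max_{t<N}\|g_t\|_\infty\le\varepsilon+\|g_0\|_\infty+L\sum_{t<N}\|d_t\|.
\end{equation}

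\section{Composite descent and stationarity}\label{sec:descent}

\subsection{The bias-corrected moments}

\begin{lemma}[Moment estimates]\label{lem:moments}
Let Assumptions~\ref{ass:problem} and~\ref{ass:step} hold. Then $E_0=0$, and for $t\ge1$,
\begin{gather}
b_t(\beta_1)(s_t-s_{t-1})=-E_t,\qquad
\|E_t\|\le L\sum_{k=0}^{t-1}\beta_1^{t-k}\|d_k\|,\label{eq:first}\\
\beta b_tV_{t-1}\preceq\bigl(1+b_t-\delta/2\bigr)V_t.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Clearly $s_0=g_0$. For $t\ge1$ put $\pi_t(u)=b_t(u)/(1+b_t(u))$. This function increases with $u$, while
\[
\pi_t(u)/u=1-(1+u^{-1}+\dots+u^{-t})^{-1}
\]
decreases with $u$ and is less than $1$. From \eqref{eq:adam},
\[
s_t=\pi_t(\beta_1)s_{t-1}+(1-\pi_t(\beta_1))g_t,\qquad V_t^2\succeq\pi_t(\beta_2)V_{t-1}^2.
\]
The first relation is the identity in \eqref{eq:first}. It also gives $E_t=\pi_t(\beta_1)(E_{t-1}+g_{t-1}-g_t)$, and the bound on $\|E_t\|$ follows by induction.

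Let $p=\pi_t(\beta)\le\beta$. The two monotonicity properties yield
\[
\pi_t(\beta_2)\ge\pi_t(\beta^{4-\delta})\ge\beta^{3-\delta}p\ge\beta^2p^{2-\delta}.
\]
The matrices are diagonal, so $V_t\succeq\beta p^{1-\delta/2}V_{t-1}$. Since $b_t=(1+b_t)p$ and $(1+b_t)(1-p)=1$,
\[
\beta b_tV_{t-1}\preceq(1+b_t)p^{\delta/2}V_t
\preceq(1+b_t)\Bigl(1-\frac\delta2(1-p)\Bigr)V_t=\Bigl(1+b_t-\frac\delta2\Bigr)V_t.\qedhere
\]
\end{proof}

\subsection{Descent with momentum}

\begin{lemma}[Composite descent]\label{lem:descent}
Let Assumptions~\ref{ass:problem} and~\ref{ass:step} hold. There is a sequence $(P_t)$ with $P_0=\Delta$ such that, for all $t\ge0$,
\begin{equation}\label{eq:descent}
P_{t+1}\le\gamma_tP_t-\frac\delta4Q_t,\qquad
\Xi_{t+1}\le P_{t+1}\le\Xi_{t+1}+\frac{Q_t+\bar Q_t}{1-\beta_1}.
\end{equation}
\end{lemma}

\begin{proof}
Set $\theta=1-\tau(\beta)/\tau_1\in[0,1)$.

\smallskip
\noindent\textbf{Step 1: cancelling the momentum error.}
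For $t\ge1$, monotonicity of $\partial h$ gives $\langle r_t-r_{t-1},d_t\rangle\ge0$. Since $b_0=0$, for all $t\ge0$ we have
\[
h(x_{t+1})-h(x_t)\le\langle r_t,d_t\rangle\le\langle r_t+b_t(r_t-r_{t-1}),d_t\rangle.
\]
By \eqref{eq:first}, $s_t+b_t(s_t-s_{t-1})=g_t+\theta_tE_t$, where $\theta_0=0$ and
\[
\theta_t=1-\frac{b_t(\beta)}{b_t(\beta_1)}
=1-\frac{\tau(\beta)(1-\beta^t)}{\tau_1(1-\beta_1^t)}\in[0,\theta]\qquad(t\ge1).
\]
Substitute \eqref{eq:opt} and add $f(x_{t+1})-f(x_t)\le\langle g_t,d_t\rangle+\frac L2\|d_t\|^2$. This gives
\begin{equation}\label{eq:step1}
\Xi_{t+1}-\Xi_t\le-(1+b_t)Q_t+\frac{b_t}\alpha\langle D_{t-1}d_{t-1},d_t\rangle
+\theta\|E_t\|\|d_t\|+\frac L2\|d_t\|^2.
\end{equation}
When $\beta=\beta_1$ we have $\theta=0$, so the momentum error drops out.

\smallskip
\noindent\textbf{Step 2: the remaining error.}
Let $S_t=\sum_{k<t}\beta_1^{t-k}\|d_k\|^2$. By \eqref{eq:first} and Young's inequality,
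\[
\|E_t\|\|d_t\|\le\frac L2\bigl(S_t+\tau_1\|d_t\|^2\bigr),
\qquad\text{while}\qquad
\frac{S_{t+1}-S_t}{1-\beta_1}=\tau_1\|d_t\|^2-S_t.
\]
Hence $U_t=\Xi_t+\frac{\theta L}{2(1-\beta_1)}S_t\ge0$ satisfies
\begin{equation}\label{eq:step2}
U_{t+1}-U_t\le-(1+b_t)Q_t+\frac{b_t}\alpha\langle D_{t-1}d_{t-1},d_t\rangle
+L\Bigl(\frac12+\theta\tau_1\Bigr)\|d_t\|^2.
\end{equation}
As $\theta\tau_1=\tau_1-\tau(\beta)$, the last term is at most $(1-\delta)\varepsilon\|d_t\|^2/\alpha$.

\smallskip
\noindent\textbf{Step 3: splitting the metric.}
Using $D_t=\varepsilon I+V_t$, we get $\alpha(U_{t+1}-U_t)\le\varepsilon A_t+B_t$, where
\begin{align*}
A_t&=-(b_t+\delta)\|d_t\|^2+b_t\langle d_{t-1},d_t\rangle,\\
B_t&=-(1+b_t)\|d_t\|_{V_t}^2+b_t\langle V_{t-1}d_{t-1},d_t\rangle.
\end{align*}
Young's inequality gives
\[
A_t\le\frac{b_t}2\|d_{t-1}\|^2-\frac{b_t+3\delta/2}2\|d_t\|^2-\frac\delta4\|d_t\|^2
\]
and
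\[
b_t\langle V_{t-1}d_{t-1},d_t\rangle\le\frac{b_t}{2\beta}\|d_{t-1}\|_{V_{t-1}}^2+\frac{\beta b_t}2\|d_t\|_{V_{t-1}}^2.
\]
For $t\ge1$ we have $b_t/\beta=1+b_{t-1}$, so \eqref{eq:second} implies
\[
B_t\le\frac{1+b_{t-1}}2\|d_{t-1}\|_{V_{t-1}}^2-\frac{1+b_t}2\|d_t\|_{V_t}^2-\frac\delta4\|d_t\|_{V_t}^2.
\]
This also holds for $t=0$, where $B_0=-\|d_0\|_{V_0}^2$. Define
\[
P_{t+1}=U_{t+1}+\frac1{2\alpha}\Bigl[\Bigl(b_t+\frac{3\delta}2\Bigr)\varepsilon\|d_t\|^2+(1+b_t)\|d_t\|_{V_t}^2\Bigr].
\]
Then
\[
P_{t+1}+\frac\delta4Q_t\le U_t+\frac1{2\alpha}\Bigl[b_t\varepsilon\|d_{t-1}\|^2+(1+b_{t-1})\|d_{t-1}\|_{V_{t-1}}^2\Bigr]\le\gamma_tP_t.
\]
For the second part of \eqref{eq:descent}, $b_t\le\tau_1$ gives $0\le P_{t+1}-U_{t+1}\le Q_t/(1-\beta_1)$. Also $S_{t+1}\le\alpha\tau_1\bar Q_t/\varepsilon$ and $\alpha L\theta\tau_1\le\varepsilon$, so $0\le U_{t+1}-\Xi_{t+1}\le\bar Q_t/(1-\beta_1)$.
\end{proof}

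\subsection{Stationarity}

\begin{lemma}[Residual bound]\label{lem:residual}
Let Assumption~\ref{ass:problem} hold. For $0\le t<N$,
\[
\dist(0,\partial\Phi(x_{t+1}))^2\le\frac{2M_N}\alpha Q_t+\frac{2\alpha L^2}{\varepsilon(1-\beta_1)^2}\bar Q_t.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, the vector $-\alpha^{-1}D_td_t+(g_{t+1}-g_t-E_t)$ lies in $\partial\Phi(x_{t+1})$. Its first part has squared norm at most $M_NQ_t/\alpha$. For the second part we use \eqref{eq:first}, whose proof needs no condition on $\alpha$, and Cauchy--Schwarz:
\[
\|g_{t+1}-g_t-E_t\|^2\le L^2\Bigl(\sum_{k=0}^t\beta_1^{t-k}\|d_k\|\Bigr)^2
\le\frac{L^2}{1-\beta_1}\sum_{k=0}^t\beta_1^{t-k}\|d_k\|^2.
\]
The claim follows from $\|d_k\|^2\le\alpha Q_k/\varepsilon$.
\end{proof}

\begin{thm}[Stationarity below the threshold]\label{thm:stat}
Let Assumption~\ref{ass:problem} hold, let $\alpha<\alpha_*$, and choose $(\beta,\delta)$ as in Assumption~\ref{ass:step}. Then $\Phi(x_t)-\Phi^*\le\Gamma\Delta$ for all $t$, and for all $N\ge1$,
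\begin{equation}\label{eq:sum}
\sum_{t=0}^{N-1}\dist(0,\partial\Phi(x_{t+1}))^2\le\frac{8\Gamma\Delta}\delta\,C(M_N).
\end{equation}
In particular, $\min_{t<N}\dist(0,\partial\Phi(x_{t+1}))^2$ is always $O(N^{-1/2})$. It is $O(1/N)$ if $(g_t)$ is bounded. This is automatic if $\Phi$ has bounded sublevel sets, or if $f$ and $h$ are both bounded below.
\end{thm}

\begin{proof}
Divide the first inequality in \eqref{eq:descent} by $\gamma_0\cdots\gamma_t\le\Gamma$ and sum. We obtain
\[
\Xi_t\le P_t\le\Gamma\Delta,\qquad \sum_{t<N}\bar Q_t\le\sum_{t<N}Q_t\le\frac{4\Gamma\Delta}\delta.
\]
Lemma~\ref{lem:residual} now gives \eqref{eq:sum}. Since $\sum_t\|d_t\|^2<\infty$, \eqref{eq:MN} and Cauchy--Schwarz give $M_N=O(\sqrt N)$. If $(g_t)$ is bounded, so is $M_N$. If $\Phi$ has bounded sublevel sets, the iterates are bounded. If $f$ and $h$ are bounded below, then
\[
\|g_t\|^2\le2L\bigl(f(x_t)-\inf f\bigr)\le2L\bigl(\Phi^*+\Gamma\Delta-\inf h-\inf f\bigr).\qedhere
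\]
\end{proof}

\begin{remark}
In the case \eqref{eq:standard}, the right side of \eqref{eq:sum} is $12\,C(M_N)\Delta$. Its dependence on the metric bound is $M/\alpha$. The corresponding term in \cite[Theorem~3]{zh} is of order $M^2/(\alpha\underline m)$.
\end{remark}

\section{Linear convergence under the proximal PL condition}\label{sec:pl}

\subsection{The full step-size range}

For $M\ge0$ define
\[
q(M)=\frac1\delta\Bigl(\frac{8C(M)}\mu+\frac9{1-\beta_1}\Bigr),\qquad
B=\frac{32\alpha L^2\Gamma\Delta}{\delta\varepsilon}.
\]

\begin{thm}[Linear convergence below the threshold]\label{thm:pl}
Let the hypotheses of Theorem~\ref{thm:stat} hold, and let the proximal PL inequality hold at the iterates with constant $\mu$. Then $M=\sup_t\|D_t\|$ is finite, with
\begin{equation}\label{eq:Mbound}
M\le2\bigl(\varepsilon+\|g_0\|_\infty\bigr)+2\sqrt{B(1+q(0))}+\frac{8B}{\delta\alpha\mu},
\end{equation}
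and
\[
\Phi(x_t)-\Phi^*\le\Gamma\rho^t\bigl(\Phi(x_0)-\Phi^*\bigr),\qquad \rho=1-\frac1{1+q(M)}.
\]
Moreover, $\|x_t-x_\infty\|=O(\rho^{t/2})$ for some minimizer $x_\infty$ of $\Phi$.
\end{thm}

\begin{proof}
Fix $N$ and write $q=q(M_N)$.

\smallskip
\noindent\textbf{Step 1: Lyapunov descent.}
Let $W_t=P_t+\frac{\delta\tau_1}8\bar Q_{t-1}$, so that $W_0=\Delta$. The identity $Q_t=\bar Q_t+\tau_1(\bar Q_t-\bar Q_{t-1})$ and Lemma~\ref{lem:descent} give
\[
W_{t+1}\le\gamma_tW_t-\frac\delta8(Q_t+\bar Q_t).
\]

\smallskip
\noindent\textbf{Step 2: contraction up to time $N$.}
For $t<N$, the PL inequality and Lemma~\ref{lem:residual} give $\Xi_{t+1}\le C(M_N)(Q_t+\bar Q_t)/\mu$. By \eqref{eq:descent},
\[
W_{t+1}\le\Bigl(\frac{C(M_N)}\mu+\frac1{1-\beta_1}+\frac{\delta\tau_1}8\Bigr)(Q_t+\bar Q_t)
\le\frac{\delta q}8(Q_t+\bar Q_t).
\]
Put $Z_0=\Delta$ and $Z_t=W_t/(\gamma_0\cdots\gamma_{t-1})$. Then $\Xi_t\le\Gamma Z_t$, and for $t<N$,
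\begin{equation}\label{eq:Z}
Z_{t+1}\le q(Z_t-Z_{t+1}),\qquad
\|d_t\|^2\le\frac{8\alpha\Gamma}{\delta\varepsilon}(Z_t-Z_{t+1}).
\end{equation}

\smallskip
\noindent\textbf{Step 3: the metric is bounded.}
The first inequality in \eqref{eq:Z} says $Z_t\le(1+q)(Z_t-Z_{t+1})$. If $Z_t>0$, then
\[
\sqrt{Z_t-Z_{t+1}}\le\sqrt{1+q}\,\frac{Z_t-Z_{t+1}}{\sqrt{Z_t}}
\le2\sqrt{1+q}\,\bigl(\sqrt{Z_t}-\sqrt{Z_{t+1}}\bigr).
\]
If $Z_t=0$, both ends of this chain vanish. Summing gives $L\sum_{t<N}\|d_t\|\le\sqrt{B(1+q)}$. Now $q=q(0)+8M_N/(\delta\alpha\mu)$, so by \eqref{eq:MN},
\[
M_N\le\varepsilon+\|g_0\|_\infty+\sqrt{B(1+q(0))}+\sqrt{\frac{8BM_N}{\delta\alpha\mu}}.
\]
The last term is at most $M_N/2+4B/(\delta\alpha\mu)$. Since $N$ is arbitrary, \eqref{eq:Mbound} follows.

Consequently \eqref{eq:Z} holds for all $t$ with $q=q(M)$. Thus $Z_t\le\rho^t\Delta$ and $\|d_t\|=O(\rho^{t/2})$. The iterates converge at this rate, and their limit is a minimizer by lower semicontinuity.
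\end{proof}

\begin{remark}
Take $\alpha=2\varepsilon/(3L)$ in \eqref{eq:standard}. The number of iterations needed to reduce the bound by a factor $e$ is then at most
\[
\frac1{1-\rho}=1+\frac L\mu\Bigl(\frac{18M}\varepsilon+\frac8{(1-\beta_1)^2}\Bigr)+\frac{27}{2(1-\beta_1)}.
\]
The contraction factor $\rho'$ of \cite[Theorem~6]{zh}, with $\underline m=\varepsilon$, satisfies $1-\rho'\le(1-\beta_1)\alpha\mu\varepsilon/M^2$. By \eqref{eq:old}, every step admitted there has
\[
\frac1{1-\rho'}\ge\frac{\beta_1^2}{(1-\beta_1)^3}\Bigl(\frac{LM}{\mu\varepsilon}\Bigr)^2.
\]
For $\beta_1=0.9$ and $L/\mu=M/\varepsilon=100$, these two expressions are about $2.6\times10^5$ and $8.1\times10^{10}$.
\end{remark}

\subsection{Larger lower bounds on the metric}

The theorems of~\cite{zh} allow a lower bound $\underline m>\varepsilon$ that happens to hold along the trajectory. The next result covers this situation. Its case (b) includes every step size admitted by Theorems~3 and~6 of that paper.

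\begin{prop}\label{prop:m}
Let Assumption~\ref{ass:problem} hold and suppose that $D_t\succeq\underline mI$ for all $t$, where $\underline m\ge\varepsilon$. Suppose that for some $\delta\in(0,1)$,
\[
\text{\rm(a)}\ \ \beta_1\le\beta_2\ \text{ and }\ \frac{\alpha L}{\underline m}\le\frac32-2\delta,
\qquad\text{or}\qquad
\text{\rm(b)}\ \ \frac{\alpha L}{\underline m}\le2(1-\delta)\frac{1-\beta_1}{1+\beta_1}.
\]
Then the conclusions of Theorem~\ref{thm:stat}, and under PL those of Theorem~\ref{thm:pl}, hold with $\underline m$ in place of $\varepsilon$. In case (a), $\Gamma$ is computed with $\beta=\beta_1$. In case (b), $\Gamma=1$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:residual} and \eqref{eq:MN} hold with $\underline m$, so it suffices to establish \eqref{eq:descent}.

(a) Use \eqref{eq:step1} with $\beta=\beta_1$ and $\theta=0$. For $t\ge1$ we have $D_t\succeq\sqrt p\,D_{t-1}$ with $p=b_t/(1+b_t)$. Moreover,
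\[
b_tp^{-1/4}=b_t^{3/4}(1+b_t)^{1/4}\le b_t+\tfrac14=:k_t.
\]
The cross term in \eqref{eq:step1} is therefore at most $\frac{k_t}2(Q_{t-1}+Q_t)$, and
\[
\Xi_{t+1}-\Xi_t\le\frac{k_t}2Q_{t-1}-\Bigl(\frac{k_t}2+\delta\Bigr)Q_t\qquad(t\ge0).
\]
Since $k_t\le\gamma_t(k_{t-1}+3\delta/2)$ for $t\ge1$, the choice $P_{t+1}=\Xi_{t+1}+\frac12(k_t+3\delta/2)Q_t$ satisfies \eqref{eq:descent}.

(b) Steps~1 and~2 of Lemma~\ref{lem:descent} remain valid with $b_t\equiv0$ and $\theta=1$. Then \eqref{eq:step2} gives $U_{t+1}\le U_t-\delta Q_t$. Since $\alpha L\tau_1\le\underline m$, we may take $P_t=U_t$ and $\gamma_t\equiv1$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The stationarity constant}

\begin{prop}\label{prop:constant}
Fix $L$, the parameters of \eqref{eq:adam}, and $M>\varepsilon$. Consider all problems satisfying Assumption~\ref{ass:problem} with $\Delta>0$, and all $N$ with $M_N\le M$. The supremum of
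\[
\frac1\Delta\sum_{t<N}\dist(0,\partial\Phi(x_{t+1}))^2
\]
over these choices is at least $C(M)/2$.
\end{prop}

\begin{proof}
We show that the supremum is at least each of the two terms of $C(M)$.

First take $f(x)=(M-\varepsilon)x$ and $h(x)=\frac\mu2x^2-f(x)$ on $\mathbb R$. Then $D_t=M$ and $x_t=(1+\sigma)^{-t}x_0$ with $\sigma=\alpha\mu/M$. As $N\to\infty$ the ratio tends to $2\mu/(2\sigma+\sigma^2)$, which tends to $M/\alpha$ as $\mu\to0$.

Next take $f(y,\zeta)=Ly\zeta$ and $h(y,\zeta)=\frac\mu2y^2+\frac R2\zeta^2$ with $R>L^2/\mu$. Start at $(y_0,0)$ with $0<Ly_0<M-\varepsilon$, so that $\Delta=\mu y_0^2/2$. Fix $N$ and let $R\to\infty$. By induction, $\zeta_t\to0$ and $y_t\to\bar y_t=(1+\sigma)^{-t}y_0$, where now $\sigma=\alpha\mu/\varepsilon$. In particular $M_N\le M$ for large $R$. The second component of $\nabla\Phi(x_{t+1})=g_{t+1}-s_t-D_td_t/\alpha$ tends to
\[
-L\sum_{j=0}^tw_{t,j}(\bar y_j-\bar y_{t+1}),\qquad w_{t,j}=\frac{(1-\beta_1)\beta_1^{t-j}}{1-\beta_1^{t+1}}.
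\]
By Bernoulli's inequality this has modulus at least $L\sigma n_t\bar y_{t+1}$, where $n_t=\sum_jw_{t,j}(t+1-j)\to1/(1-\beta_1)$. The supremum is therefore at least
\[
\frac{\alpha L^2}\varepsilon\cdot2\sigma\sum_{t\ge0}n_t^2(1+\sigma)^{-2t-2},
\]
which tends to $\alpha L^2/(\varepsilon(1-\beta_1)^2)$ as $\mu\to0$.
\end{proof}

In the first example the objective gap contracts by exactly $(1+\alpha\mu/M)^{-2}$ per step. The term of order $M/(\alpha\mu)$ in $q(M)$ is therefore also necessary.

\subsection{From periodic signals to cycles}

We say that proximal Adam \emph{cycles} if its iterates, started with $m_0=v_0=0$, are eventually periodic and none of them is stationary. There are then finitely many distinct iterates. Hence the gradients and metrics are bounded, and the PL inequality holds at the iterates for some $\mu>0$.

The substitution $f(x)=\alpha\varepsilon\tilde f(x/\alpha)$, $h(x)=\alpha\varepsilon\tilde h(x/\alpha)$ reduces \eqref{eq:adam} to the case $\alpha=\varepsilon=1$, with smoothness constant
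\[
a=\alpha L/\varepsilon.
\]
It preserves the ratio of the strong convexity modulus to the smoothness constant. The constructions below use this normalization. Fix $\kappa\in[0,a)$ and put $\ell=a-\kappa$.

A \emph{signal} of period $K$ is a $K$-periodic sequence $(x_t,g_t)_{t\in\mathbb Z}$ of pairs of vectors in some Euclidean space. For a signal, $s_t$ and $V_t$ denote the periodic moments
\[
s_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{t-j},\qquad
V_t=\diag\Bigl((1-\beta_2)\sum_{j\ge0}\beta_2^j\,g_{t-j}\odot g_{t-j}\Bigr)^{1/2}.
\]
We also set $d_t=x_{t+1}-x_t$, $r_t=-s_t-(I+V_t)d_t$, and $y_t=g_t-\kappa x_t$. With $\avg$ the average over $t$ in one period, define
\begin{align*}
F(k)&=\avg\Bigl[\frac\ell4\|x_{t+k}-x_t\|^2-\frac1{4\ell}\|y_{t+k}-y_t\|^2+\frac12\langle y_t+y_{t+k},x_{t+k}-x_t\rangle\Bigr],\\
H(k)&=\avg\,\langle s_t+d_t,\ x_{t+1+k}-x_{t+1}\rangle,\\
J(k)&=\avg\,\langle V_td_t,\ x_{t+1+k}-x_{t+1}\rangle.
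\end{align*}
These functions are $K$-periodic in $k$. They add when signals are stacked in disjoint coordinates. Multiplying a signal by $\sigma>0$ multiplies $F$ and $H$ by $\sigma^2$, and $J$ by $\sigma^3$.

\begin{lemma}[Realization]\label{lem:realize}
Suppose that a signal of period $K$ satisfies
\begin{equation}\label{eq:realize}
F(k)\ge0\ \text{ and }\ H(k)+J(k)>0\quad(1\le k<K),\qquad r_0+g_1\ne0.
\end{equation}
Then proximal Adam cycles on a problem satisfying Assumption~\ref{ass:problem}, with $f$ $a$-smooth and $\dom h$ compact. If $\kappa>a/2$, then $f$ is convex and $\Phi$ is $(2\kappa-a)$-strongly convex.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: interpolation.}
Replace the signal by the stack of its $K$ time shifts. Each expression under $\avg$ is now independent of $t$ and equals $K$ times its original average. Likewise $\|r_t+g_{t+1}\|$ is a constant $c>0$.

By \eqref{eq:interp} there is an $\ell$-smooth $\varphi$ with $\nabla\varphi(x_t)=y_t$. The function $f_0=\varphi+\frac\kappa2\|\cdot\|^2$ is $a$-smooth and has $\nabla f_0(x_t)=g_t$. It is $(2\kappa-a)$-strongly convex if $\kappa>a/2$.

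The condition on $H+J$ gives $\langle r_t,x_j-x_{t+1}\rangle<0$ whenever $j\not\equiv t+1\pmod K$. Define the convex function
\[
h_0(x)=\max_{0\le t<K}\bigl\{\langle r_t,x-x_{t+1}\rangle+\eta\|x-x_{t+1}\|\bigr\}.
\]
For small $\eta\in(0,c)$, only the $t$-th term is active at $x_{t+1}$. Thus $\partial h_0(x_{t+1})$ is the closed ball $\bar B(r_t,\eta)$.

\smallskip
\noindent\textbf{Step 2: initialization.}
Let $\tilde r_t$ be defined like $r_t$, but with the bias-corrected moments that \eqref{eq:adam} computes from $g_0,\dots,g_t$. Then $\tilde r_t-r_t\to0$. Choose $T\ge2$ such that $\|\tilde r_t-r_t\|\le\eta$ for $t\ge T-1$.

One extra coordinate $\zeta$ handles the first $T$ steps. For $R>0$ let
\[
\zeta_t=0\quad(t\ge T),\qquad \zeta_{t-1}=(1+2a)\zeta_t+R\quad(1\le t\le T).
\]
Put $\phi_j(x)=\langle\tilde r_{j-1},x-x_j\rangle$ for $1\le j<T$, and $\phi_T=h_0$. Let $\mathcal B$ be a closed ball whose interior contains all points $(x_t,\zeta_t)$, $t\ge0$, and let $\iota_{\mathcal B}$ be its indicator. Define $f(x,\zeta)=f_0(x)$ and
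\[
h(x,\zeta)=\iota_{\mathcal B}(x,\zeta)+R|\zeta|+\frac a2\zeta^2
+\max_{1\le j\le T}\Bigl\{\phi_j(x)+a\zeta_j\zeta-\frac a2\zeta_j^2\Bigr\}.
\]
This pair has the stated smoothness, compactness, and convexity properties.

At $(x_t,\zeta_t)$ with $t\ge1$, the $j$-th term of the maximum equals
\[
\phi_j(x_t)+\frac a2\zeta_t^2-\frac a2(\zeta_t-\zeta_j)^2.
\]
The finitely many values $\phi_j(x_t)$ do not depend on $R$, and $\zeta_1,\dots,\zeta_T$ are at least $R$ apart. For large $R$ the only active index is therefore $j=\min\{t,T\}$, and
\[
\partial h(x_t,\zeta_t)=
\begin{cases}
\{(\tilde r_{t-1},\,R+2a\zeta_t)\},&1\le t<T,\\
\bar B(r_{t-1},\eta)\times[-R,R],&t\ge T.
\end{cases}
\]
In both cases this set contains $(\tilde r_{t-1},\zeta_{t-1}-\zeta_t)$. In the last coordinate the gradient of $f$ vanishes, so the momentum is $0$ and the metric is $1$. By \eqref{eq:opt} and induction, the method started at $(x_0,\zeta_0)$ generates exactly the points $(x_t,\zeta_t)$.

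For $0\le t<T$, every element of $\partial\Phi(x_t,\zeta_t)$ has last coordinate at least $R$. For $t\ge T$, every element has norm at least $c-\eta$. Hence no iterate is stationary.
\end{proof}

\subsection{A criterion for cycling}

Identify $\mathbb R^2$ with $\mathbb C$. Given $z=e^{\mathrm i\omega}$ with $\omega\in2\pi\mathbb Q$, and $G\in\mathbb C$, the \emph{circle} is the signal $x_t=z^t$, $g_t=Gz^t$. Its momentum is $s_t=g_t/(1+\tau_1(1-\bar z))$. Hence $s_t+d_t=-\Lambda x_{t+1}$, where $\Lambda$ and $G$ determine each other through
\begin{equation}\label{eq:GLambda}
G=-\bigl(1+\tau_1(1-\bar z)\bigr)(z-1+z\Lambda).
\end{equation}
From $|z^k-1|^2=2(1-\cos k\omega)$ and $(1+z^k)(\bar z^k-1)=-2\mathrm i\sin k\omega$ we obtain
\begin{equation}\label{eq:circle}
\begin{aligned}
F(k)&=\frac{\ell^2-|G-\kappa|^2}{2\ell}(1-\cos k\omega)+\operatorname{Im}G\,\sin k\omega,\\
H(k)&=\operatorname{Re}\Lambda\,(1-\cos k\omega)-\operatorname{Im}\Lambda\,\sin k\omega.
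\end{aligned}
\end{equation}
Write $\varrho=\beta_2^{1/4}$, so that $\varrho^{-1}=1+1/\tau_2$.

\begin{lemma}[Cycle criterion]\label{lem:criterion}
Let $F_0,H_0$ be the functions $F,H$ of some signal, possibly the zero signal. For $\lambda>0$ and $\nu\in\mathbb R$ put
\begin{align*}
F_\infty(k)&=F_0(k)+\lambda\Bigl(\frac\ell4k^2+\nu k\Bigr),\\
H_\infty(k)&=H_0(k)+\lambda\Bigl(\bigl(1+\nu-\kappa(1+\tau_1)\bigr)k-\frac\kappa2k^2\Bigr).
\end{align*}
Suppose that $F_\infty(k)>0$ for all integers $k\ne0$, and that some $w>0$ satisfies
\begin{equation}\label{eq:criterion}
H_\infty(-1)>w,\qquad H_\infty(k)+w\sum_{i=1}^k\varrho^{-i}>0\quad(k\ge1).
\end{equation}
Then some signal satisfies \eqref{eq:realize}.
\end{lemma}

\begin{proof}
Let $K=2n$ tend to infinity through multiples of the period of the given signal.

\smallskip
\noindent\textbf{Step 1: a slow circle.}
Take the circle with $\omega=2\pi/K$ and $G=\kappa+\mathrm i\nu\omega$. By \eqref{eq:GLambda},
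\[
\Lambda=-\kappa-\mathrm i\omega\bigl(1+\nu-\kappa(1+\tau_1)\bigr)+O(\omega^2).
\]
Multiply this circle by $\sqrt\lambda/\omega$ and stack it with the given signal. Call the result the \emph{main signal}, with functions $F_K,H_K$. By \eqref{eq:circle}, $F_K(k)\to F_\infty(k)$ and $H_K(k)\to H_\infty(k)$ for each fixed $k$.

The functions $F_0,H_0$ are bounded, and $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. So there are constants $c_1,c_2,c_3>0$ such that, for all large $K$,
\[
|H_K(k)|\le c_1k^2\quad(k\ge1),\qquad F_K(k)\ge c_2k^2-c_3|k|\quad(1\le|k|\le n).
\]
The second bound is positive for $|k|>c_3/c_2$. The finitely many other $k\ne0$ are covered by convergence to $F_\infty(k)>0$. By periodicity, $F_K(k)>0$ for $1\le k<K$ once $K$ is large.

\smallskip
\noindent\textbf{Step 2: a decaying metric.}
Define a scalar \emph{spike signal} of period $K$ by
\[
x_t=\sum_{0\le j<\min\{t,n\}}\varrho^{-j}\quad(0\le t<K),\qquad
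g_0=\sqrt{\frac{1-\beta_2^K}{1-\beta_2}},\qquad g_1=\dots=g_{K-1}=0.
\]
Then $V_t=\varrho^{2t}$ for $0\le t<K$. The increments are $d_t=\varrho^{-t}$ for $0\le t<n$, then $d_t=0$ for $n\le t\le K-2$, and finally $d_{K-1}=-x_n$. Also $0\le x_t\le x_n$ and $\varrho^{1-n}\le x_n\le\varrho^{1-n}/(1-\varrho)$. Let $j_n=2J$ for this signal. Then
\[
j_n(k)=\frac1n\sum_{t=0}^{n-1}\varrho^t(x_{t+1+k}-x_{t+1})+o(1)
\]
uniformly in $k$, because the term $t=K-1$ has modulus at most $V_{K-1}x_n^2\le\varrho^{2n}/(1-\varrho)^2$. It follows that
\begin{align}
j_n(-1)&=-1+o(1),\label{eq:j1}\\
j_n(k)&=\sum_{i=1}^k\Bigl(1-\frac in\Bigr)\varrho^{-i}+o(1)&&(1\le k<n),\label{eq:j2}\\
j_n(k)&\ge\frac{\varrho^{1-n}}n-\frac1{1-\varrho}-o(1)&&(n\le k\le K-2).\label{eq:j3}
\end{align}
For \eqref{eq:j2}, expand $x_{t+1+k}-x_{t+1}=\sum_{i=1}^kd_{t+i}$ and note that $t+i\le K-2$. For \eqref{eq:j3}, use $x_{1+k}=x_n$ in the term $t=0$, use $x_{t+1+k}\ge0$ in the other terms, and use $\varrho^tx_{t+1}\le1/(1-\varrho)$ in all of them.

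For $2\le k<n$, the sum in \eqref{eq:j2} is at least $\frac12\varrho^{-\lfloor k/2\rfloor}$. Together with \eqref{eq:j3}, this gives an index $k_0$, independent of $n$, such that $wj_n(k)>c_1k^2$ for $k_0\le k\le K-2$ and all large $n$. The indices $1\le k<k_0$ and $k=K-1\equiv-1$ are covered by \eqref{eq:criterion}, \eqref{eq:j1}, and \eqref{eq:j2}. We can thus fix $K$ so that
\begin{equation}\label{eq:strict}
F_K(k)>0,\qquad H_K(k)+wj_n(k)>0\qquad(1\le k<K).
\end{equation}

\smallskip
\noindent\textbf{Step 3: separating the scales.}
For a large integer $p$, stack $p$ copies of the main signal, each multiplied by $p^{-1/4}$, and one spike signal multiplied by $(2w)^{1/3}p^{1/6}$. The scaling rules give
\[
F=p^{1/2}F_K+O(p^{1/3}),\qquad H+J=p^{1/2}(H_K+wj_n)+O(p^{1/3}).
\]
By \eqref{eq:strict}, both are positive on $1\le k<K$ for large $p$. In the spike coordinate we have $g_1=0$, $s_0>0$, and $d_0>0$. That coordinate of $r_0+g_1$ is therefore negative, which completes \eqref{eq:realize}.
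\end{proof}

\subsection{The step-size threshold}

\begin{thm}[Cycles above the threshold]\label{thm:cycle}
Let $L,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$. In each of the following cases there is a problem satisfying Assumption~\ref{ass:problem}, with $\dom h$ compact, on which proximal Adam cycles.
\begin{enumerate}
\item[\rm(i)] $\beta_2\le\beta_1^4$ and $\alpha>\alpha_*$. Here $f$ can be chosen convex and $\Phi$ can be chosen $\mu$-strongly convex, for any prescribed $\mu\in(0,L)$.
\item[\rm(ii)] $\alpha L/\varepsilon>2+4\min\{\tau_1,(1-\beta_1)^{1/3}\}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to verify the hypotheses of Lemma~\ref{lem:criterion}.

\smallskip
\noindent\textbf{Case (i).}
The hypothesis reads $a(\frac12+\tau_1-\tau_2)>1$. Choose $\kappa<a$ so close to $a$ that $\kappa(\frac12+\tau_1-\tau_2)>1$ and $(2\kappa-a)/a\ge\mu/L$. Take the zero signal, $\lambda=1$, and $\nu=0$. Then $F_\infty(k)=\ell k^2/4$. With $W=\kappa(\tau_1+\frac12)-1$,
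\[
H_\infty(-1)=W,\qquad H_\infty(k)=-\sum_{i=1}^k(W+\kappa i)\quad(k\ge1).
\]
Since $W>\kappa\tau_2$, there is $w\in(0,W)$ with $w/\tau_2-\kappa>W-w$. By Bernoulli's inequality,
\[
w\varrho^{-i}\ge w+\frac{wi}{\tau_2}>W+\kappa i\qquad(i\ge1).
\]
This proves \eqref{eq:criterion}.

\smallskip
\noindent\textbf{Case (ii) with $a>2+4\tau_1$.}
Take $\kappa=0$, $\nu=-1$, and the circle with $z=-1$ and $\Lambda=\eta>0$. By \eqref{eq:GLambda}, $G=(1+2\tau_1)(2+\eta)$, which is less than $a$ for small $\eta$. Then
\[
H_\infty(k)=\eta\bigl(1-(-1)^k\bigr),\qquad
F_\infty(k)=\frac{a^2-G^2}{2a}\bigl(1-(-1)^k\bigr)+\lambda\Bigl(\frac a4k^2-k\Bigr).
\]
So \eqref{eq:criterion} holds with $w=\eta$. Since $a>2$, we have $F_\infty(k)>0$ for $k\ne0,1$. Finally, $F_\infty(1)>0$ for small $\lambda$.

\smallskip
\noindent\textbf{Case (ii) with $a>2+4u$, where $u=(1-\beta_1)^{1/3}$.}
For $\omega\in(0,\pi)$ put
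\[
\chi=2-2\cos\omega,\qquad Y=(1-\beta_1)\cot(\omega/2).
\]
At $\omega=u^2<1$ we have $\tau_1\chi\le u$, $Y\le2u$, and $\omega^2/\chi\le12/11$. Since $4+13u+5u^2<(2+4u)^2$, it follows that
\begin{equation}\label{eq:helix}
(2+\tau_1\chi)^2+Y^2+\frac{4Y\omega^2}\chi<a^2.
\end{equation}
By continuity we may fix $\omega\in(0,\pi)\cap2\pi\mathbb Q$ satisfying \eqref{eq:helix}.

Take $\kappa=0$ and the circle of frequency $\omega$ with $\Lambda=\eta+\mathrm iY$. Define $\lambda$ and $\nu$ by
\[
\lambda=Y\omega^2,\qquad \lambda(1+\nu)=Y\sin\omega.
\]
Then
\[
H_\infty(k)=\eta(1-\cos k\omega)+Y(k\sin\omega-\sin k\omega).
\]
For every $\eta>0$ this is nonnegative for $k\ge1$ and equals $\eta\chi/2$ at $k=-1$. So \eqref{eq:criterion} holds with $w=\eta\chi/4$.

It remains to check $F_\infty$. It is continuous in $\eta$ uniformly in $k$, and it tends to infinity with $|k|$. It therefore suffices to prove positivity at $\eta=0$. In \eqref{eq:GLambda}, use $(1-\bar z)(z-1)=-\chi$, $z-1=-\chi/2+\mathrm i\sin\omega$, and $(1+\tau_1)Y=\cot(\omega/2)$. This gives
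\[
G=\tau_1\chi-(z-1)-\mathrm iY-\mathrm i\cot(\omega/2)(z-1)=2+\tau_1\chi-\mathrm iY.
\]
Thus $|G|<a$ by \eqref{eq:helix}, and
\[
F_\infty(k)=\frac{a^2-|G|^2}{2a}(1-\cos k\omega)+Y(k\sin\omega-\sin k\omega)+Y\omega^2\Bigl(\frac a4k^2-k\Bigr).
\]
For $k\ge2$ the first two terms are nonnegative and the third is positive. For $k=-j<0$, the bound $j\sin\omega-\sin j\omega\le j\omega-\sin j\omega\le j^2\omega^2/2$ gives
\[
F_\infty(-j)\ge Y\omega^2\Bigl(\frac{a-2}4j^2+j\Bigr)>0.
\]
For $k=1$, the inequality $a(4-a)\le4$ and \eqref{eq:helix} give
\[
F_\infty(1)=\frac\chi{4a}\Bigl(a^2-|G|^2-a(4-a)\frac{Y\omega^2}\chi\Bigr)>0.\qedhere
\]
\end{proof}

For fixed $L,\varepsilon,\beta_1,\beta_2$, call a step size \emph{safe} if $\inf_t\dist(0,\partial\Phi(x_t))=0$ on every problem satisfying Assumption~\ref{ass:problem}, in every dimension. Let $\alpha_{\rm crit}$ be the infimum of the step sizes that are not safe. Theorems~\ref{thm:stat} and~\ref{thm:cycle} give the following.

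\begin{cor}[Critical step size]
If $\beta_2\le\beta_1^4$, then $\alpha_{\rm crit}=\alpha_*$. If $\beta_2>\beta_1^4$, then
\[
2\le\frac{\alpha_{\rm crit}L}\varepsilon\le2+4\min\Bigl\{\frac{\beta_1}{1-\beta_1},\,(1-\beta_1)^{1/3}\Bigr\}.
\]
In particular, $\alpha_{\rm crit}\ge2\varepsilon/L$ if and only if $\beta_2\ge\beta_1^4$.
\end{cor}

\begin{remark}
The number $2+4\tau_1=2(1+\beta_1)/(1-\beta_1)$ is the known local stability bound of Adam~\cite{bocklocal}, and cycles of period two were studied in~\cite{bockcycles}. That bound tends to infinity as $\beta_1\to1$, whereas the global composite threshold for $\beta_2\ge\beta_1^4$ tends to $2$.

As $\beta_2\to0$, on the other hand, $\alpha_*$ tends to $\frac{2\varepsilon}L\frac{1-\beta_1}{1+\beta_1}$. The momentum factor in the first bound of \eqref{eq:old} therefore cannot be removed by an argument that uses only spectral bounds on $D_t$.
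\end{remark}

\section{Conclusion}\label{sec:conclusion}

Proximal Adam approaches stationarity for every step size below the value $\alpha_*$ in \eqref{eq:alphastar}, and it converges linearly there under the proximal PL inequality. In the usual regime $\beta_2\ge\beta_1^4$, neither the momentum parameter nor the PL constant restricts the step. The threshold is exact for $\beta_2\le\beta_1^4$, even among strongly convex problems, and otherwise it is asymptotically exact for small and for large momentum. In every case the safe range is proportional to $\varepsilon$.

We have not determined $\alpha_{\rm crit}$ exactly for fixed parameters with $\beta_2>\beta_1^4$, nor the behavior at $\alpha=\alpha_*$. Our cycles use high dimension and a nonseparable $h$, so separable regularizers such as the $\ell_1$ norm may allow larger steps.

\begin{thebibliography}{99}

\bibitem{attouch} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.} 137 (2013), 91--129.

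\bibitem{bb20} A. Barakat, P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. \emph{ACML}, 2020. arXiv:1911.07596.

\bibitem{bb21} A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31 (2021), 244--274.

\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{bocklocal} S. Bock, M. Wei{\ss}. A proof of local convergence for the Adam optimizer. \emph{IJCNN}, 2019.

\bibitem{bockcycles} S. Bock, M. Wei{\ss}. Non-convergence and limit cycles in the Adam optimizer. \emph{ICANN}, 2019. arXiv:2210.02070.

\bibitem{gao} Y. Gao, A. Rodomanov, S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

\bibitem{goujaud} B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

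\bibitem{ibragimov} S. Ibragimov, A. Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233, 2026.

\bibitem{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem{kingma} D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{lessard} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{ochs} P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7 (2014), 1388--1419.

\bibitem{reddi} S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

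\bibitem{thg1} A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161 (2017), 307--345.

\bibitem{thg2} A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.} 27 (2017), 1283--1313.

\bibitem{toint} Ph. L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720, 2023.

\bibitem{vaswani} S. Vaswani, Y. Sun, R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.

\bibitem{yun} J. Yun, A. C. Lozano, E. Yang. Adaptive proximal gradient methods for structured neural networks. \emph{NeurIPS}, 2021.

\bibitem{zh} X. Zhu, Z. Huang. Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727, 2026.

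\end{thebibliography}

\end{document}
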